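# OPTIMAL PROXIMAL-POINT ALGORITHMS FOR AN INFINITE FAMILY OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

We consider a countable weighted family of maximal monotone operators with a common zero in an infinite-dimensional Hilbert space. Up to absolute constants, we find the smallest weighted mean-square residual that a deterministic method can guarantee after $N$ resolvent evaluations, for every sequence of weights $\alpha_i$ and every bound $r\ge1$ on the step sizes. The optimal order is attained by an algorithm using one resolvent per step. For finite $r$, a restarted version of it converges strongly. For unrestricted step sizes, and for projections onto convex sets, we also find the optimal order for randomized methods. In these two cases, the rate $O(1/N)$ is attainable deterministically if and only if $\sum\alpha_i^{1/3}<\infty$, and with randomization if and only if $\sum\alpha_i^{1/2}<\infty$.

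## 1. Introduction

Let $A$ be a maximal monotone operator on a real Hilbert space $H$, and let $J_s^A=(I+sA)^{-1}$ be its resolvent with step $s>0$. The proximal-point algorithm of Rockafellar [1] looks for a zero of $A$ by composing resolvents. Its convergence may be only weak [2], but an anchor or a viscosity term restores strong convergence [3, 4].

Eslamian and Vahidi [5] extended this approach to an infinite family $A_1,A_2,\dots$ with $Z=\bigcap_iA_i^{-1}(0)\ne\varnothing$. They studied the scheme

$$x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)\Big(\alpha_{n,0}x_n+\sum_{i=1}^\infty\alpha_{n,i}J_{r_n}^{A_i}x_n\Big),\tag{1.1}$$

where $f$ is a contraction and $B$ is a strongly positive linear operator. Under conditions on the parameters, they proved strong convergence to the solution $z\in Z$ of

$$\langle(B-\gamma f)z,x-z\rangle\ge0\quad\forall x\in Z.\tag{1.2}$$

A single step of (1.1) needs infinitely many resolvents. This leads to the question of how well the infinite system can be solved with $N$ of them. We fix weights $\alpha_1\ge\alpha_2\ge\dots\ge0$ with sum 1 and measure the error by the residual

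$$\rho(x)=\Big(\sum_{i=1}^\infty\alpha_i\|x-J_1^{A_i}x\|^2\Big)^{1/2}.$$

If all weights are positive, then $\rho$ vanishes exactly on $Z$.

For one operator and a fixed step, Lieder [6] and Kim [7] obtained the rate $1/N$, and Park and Ryu [8] proved its exact optimality. Woodworth and Srebro [9] found the deterministic complexity and, up to a logarithm, the randomized complexity of minimizing an average of $m$ equally weighted convex functions. Work on finite-sum monotone inclusions, such as [10], concerns a zero of the average of the operators rather than their individual residuals. The general bounds for incremental methods with a fixed order in [11, 12] decrease with the number of complete passes through the family. The estimates of Reich and Zalas [13] for infinitely many subspaces also count complete passes.

The obvious way to treat an infinite family is to keep $m$ operators and make $N/m$ Halpern steps with their averaged resolvent. By [6] and firm nonexpansiveness, this gives $\rho^2=O(m/N+\sum_{i>m}\alpha_i)$. For $\alpha_i\asymp i^{-2}$, the resulting bound is $\rho=O(N^{-1/4})$. We shall see that the optimal order with bounded steps is $N^{-1/2}$.

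In this paper, we answer the question for all weights. Suppose that $H$ is infinite-dimensional, $\operatorname{dist}(x_0,Z)\le1$, and steps up to $r\in[1,\infty]$ are allowed. Then the least residual $\mathcal E_N$ that a deterministic method can guarantee satisfies

$$\mathcal E_N^2\asymp\frac1{N^2}\Big(\sum_{i=2}^{N+1}\alpha_i^{1/3}\Big)^3+\sum_{i>N+1}\alpha_i+\frac{\sqrt{1-\alpha_1}}{rN}+\frac1{(rN)^2},\tag{1.3}$$

with absolute constants (Theorem 3.1). For $r=\infty$, we also determine the order for randomized methods (Theorem 3.2). For finite $r$ and self-adjoint $B$, the order (1.3) is attained by a single sequence that converges strongly to the solution of (1.2) (Theorem 3.3).

There are two main new ingredients. The first is a correction term which makes the averages of the points produced by different operators nearly agree, even if the operators are used with very different frequencies. The second is a lower bound which treats all these frequencies at once, without a logarithmic loss.

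Several other tools are borrowed. Resisting oracles go back to Nemirovski and Yudin [14], and chains shared among components and randomly embedded are used in [9]. The affine example in the proof of Theorem 3.1 develops the shift example of [8]. The exponent $1/3$ arises as in the quantization estimate of Panter and Dite [15]. Our randomized iteration is a form of the stochastic primal-dual method of [16], with square-root sampling as in [17].

## 2. Preliminaries

All operators $A_i$ are maximal monotone, $Z\ne\varnothing$, and $\delta=1-\alpha_1$.

A *deterministic method with $N$ evaluations and step bound $r$* knows $\alpha$ and $x_0$. For $t=1,\dots,N$, it chooses an index $i_t$, a finite step $s_t\in(0,r]$, and a point $u_t\in H$, and it receives $J_{s_t}^{A_{i_t}}u_t$. It then returns a point $x$. All choices are arbitrary functions of the earlier answers. We set

$$\mathcal E_N(\alpha,r)=\inf_{\text{methods}}\ \sup\{\rho(x):\operatorname{dist}(x_0,Z)\le1\},$$

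where the supremum is over the families of operators. A *randomized* method makes its choices as measurable functions of the answers and a random seed. For these methods, $\mathcal E_N^{\rm ran}(\alpha,r)$ is defined with $(\mathbb E\rho(x)^2)^{1/2}$ in place of $\rho(x)$. Put

$$\Psi_N=\min\sum_{i\ge2}\frac{\alpha_i}{(1+k_i)^2},\qquad\Phi_N=\frac1N\min\sum_{i\ge2}\frac{\alpha_i}{1+k_i},\qquad\chi_N=\frac{\sqrt\delta}{rN}+\frac1{(rN)^2}.$$

The minima are over nonnegative integers $k_i$ with $\sum k_i\le N$. They exist because one may take $k_i=0$ for $i>N+1$.

**Lemma 2.1.** *(i) If $n,N,K$ are positive integers and $N\le Kn$, then $\Psi_n\le K^2\Psi_N$, $\Phi_n\le K^2\Phi_N$, and $\chi_n\le K^2\chi_N$.*

*(ii) We have*

$$\Psi_N\le\frac1{N^2}\Big(\sum_{i=2}^{N+1}\alpha_i^{1/3}\Big)^3+\sum_{i>N+1}\alpha_i\le5\Psi_N,$$

$$\Phi_N\le\frac1{N^2}\Big(\sum_{i=2}^{N+1}\alpha_i^{1/2}\Big)^2+\frac1N\sum_{i>N+1}\alpha_i\le3\Phi_N.$$

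*(iii) If $\delta>0$ and $\kappa_i=\min\{\alpha_i/\Phi_N,\sqrt{\alpha_i/\Phi_N}\}$, then $N\le\sum_{i\ge2}\kappa_i\le2N$.*

**Proof.** For (i), replace $k_i$ by $\lfloor k_i/K\rfloor$ and use $1+\lfloor k_i/K\rfloor\ge(1+k_i)/K$.

For the left inequalities in (ii), divide $N$ among $i=2,\dots,N+1$ in proportion to $\alpha_i^{1/3}$ or $\alpha_i^{1/2}$ and round down. For the right ones, both minima are at least $\sum_{i>N+1}\alpha_i$, since at most $N$ of the $k_i$ are nonzero. The other terms are bounded by Hölder's inequality and $\sum_{i=2}^{N+1}(1+k_i)\le2N$.

For an integer $k\ge0$ and $a\ge0$, we have $\min\{a,\sqrt a\}\le k+a/(1+k)$. Applied to a minimizer for $\Phi_N$, this gives $\sum\kappa_i\le2N$. If $\sum\kappa_i<N$, then the numbers $k_i=\lfloor\kappa_i\rfloor$ are admissible and satisfy $\alpha_i/(1+k_i)\le\Phi_N\kappa_i$. Summation gives the contradiction $N\Phi_N<N\Phi_N$. ∎

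We use the following standard properties of the Yosida approximation $Y_\theta=(I-J_\theta^A)/\theta$ (see [18, Chapter 23]). It has the same zeros as $A$, and $Y_\theta x\in A(x-\theta Y_\theta x)$. The norm $\|Y_\theta x\|$ is nonincreasing in $\theta$ and at most $\operatorname{dist}(0,Ax)$. Moreover,

$$\langle Y_\theta x-Y_\theta y,x-y\rangle\ge\theta\|Y_\theta x-Y_\theta y\|^2,\qquad(I+\eta Y_\theta)^{-1}=\frac{\theta I+\eta J_{\theta+\eta}^A}{\theta+\eta}.\tag{2.1}$$

The next lemma is a local form of the estimate in [6, 7].

**Lemma 2.2.** *Let $w_0\in H$, $s>0$, and*

$$p_j=J_s^Aw_{j-1},\qquad w_j=\frac{w_0+j(2p_j-w_{j-1})}{j+1},\qquad j=1,\dots,\nu.$$

*Then $\operatorname{dist}(0,Ap_\nu)\le\|p_\nu-w_0\|/(\nu s)$, and $\|p_\nu-p\|\le\|w_0-p\|+\nu s\|a\|$ whenever $a\in Ap$.*

**Proof.** After a translation, $w_0=0$. Put $b_j=w_{j-1}-p_j\in sAp_j$ and $V_j=j^2\|b_j\|^2+j\langle b_j,p_j\rangle$. The relation $(j+1)(p_{j+1}+b_{j+1})=j(p_j-b_j)$ gives

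$$V_j-V_{j+1}=j(j+1)\langle b_{j+1}-b_j,p_{j+1}-p_j\rangle\ge0.$$

Since $V_1=0$, we get $\nu\|b_\nu\|\le\|p_\nu\|$, which is the first assertion.

The nonexpansive map $2J_s^A-I$ moves $w^*=p+sa$ by $2s\|a\|$. By induction, $\|w_j-w^*\|\le\|w_0-w^*\|+js\|a\|$. The second assertion follows from $\|p_\nu-p\|\le\|w_{\nu-1}-w^*\|$. ∎

The following lemma provides the correction term. It lets us control prescribed linear combinations of the increments of a proximal sequence while keeping the usual energy estimate.

**Lemma 2.3.** *Let $v_1,\dots,v_T\in\mathbb R^m$ have Euclidean norm at most $1/2$, and let $v_{T+1}=0$. For $y_0,\dots,y_T\in H$, put*

$$d_t=y_t-y_{t-1},\qquad q_t=\sum_{j=1}^{t-2}(v_t\cdot v_j)d_j,\qquad g_t=q_{t+1}-q_t-d_t,\qquad F_t=\sum_{j=1}^tv_j\otimes d_j\in H^m.$$

*If $\langle g_t,y_t-z\rangle\ge0$ for all $t$, then $\|y_t-z\|\le\sqrt2\|y_0-z\|$ for all $t$, and*

$$2\sum_{t=1}^T\langle g_t,y_t-z\rangle+\|y_T-z\|^2+\|F_T\|^2\le\|y_0-z\|^2.\tag{2.2}$$

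**Proof.** Fix $l\le T$ and let all sums run over $1\le t\le l$. Summation by parts gives

$$2\sum\langle g_t,y_t-z\rangle=\|y_0-z\|^2-\|y_l-z\|^2-\sum\|d_t\|^2-2\sum\langle q_t,d_t\rangle+2\langle q_{l+1},y_l-z\rangle.$$

In the expansion of $\|F_l\|^2$, the terms whose indices differ by at least two add up to $2\sum\langle q_t,d_t\rangle$. The other terms contribute at most $\frac34\sum\|d_t\|^2$. Hence,

$$2\sum\langle g_t,y_t-z\rangle+\|y_l-z\|^2+\|F_l\|^2+\tfrac14\|d_l\|^2\le\|y_0-z\|^2+2\langle q_{l+1},y_l-z\rangle.$$

For $l=T$, this gives (2.2). In general, $\|q_{l+1}\|\le\frac12\|F_{l-1}\|\le\frac12(\|F_l\|+\frac12\|d_l\|)$. The last term is therefore at most $\frac12\|y_l-z\|^2+\|F_l\|^2+\frac14\|d_l\|^2$, which proves the remaining assertion. ∎

Both of our algorithms use the following parameters. Fix a finite $r\ge1$ and an integer $n\ge1$, and put

$$\lambda_0=\min\{\delta^{-1/2},rn\},\quad s=\min\{r,\lambda_0\},\quad\nu=\lfloor\lambda_0/s\rfloor,\quad\lambda=\nu s,\quad W=\lambda rn/2.$$

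Since $\lambda_0/2\le\lambda\le\lambda_0$, we have

$$1\le s\le r,\quad1\le\nu\le n,\quad\lambda\ge1,\quad\lambda\sqrt\delta\le1,\quad1/W\le4\chi_n.\tag{2.3}$$

Let $\omega_1=1/\lambda$ and $\omega_i=\alpha_i$ for $i\ge2$. Suppose that we are given a set $\mathcal I\subset\{i\ge2:\alpha_i>0\}$ and real numbers $k_1\ge n$ and $k_i\ge n\alpha_i/\delta$, $i\in\mathcal I$. For $i\in\mathcal I_1=\mathcal I\cup\{1\}$, put

$$\eta_i=W\omega_i/k_i\le r/2,\qquad r_i=\max\{1,\eta_i+\tfrac12\}\in[1,r].$$

Let $G_i$ be the Yosida approximation of $A_i$ with parameter $\theta_i=r_i-\eta_i\in[\frac12,1]$. By (2.1), the map

$$S_i=(I+\eta_iG_i)^{-1}=\Big(1-\frac{\eta_i}{r_i}\Big)I+\frac{\eta_i}{r_i}J_{r_i}^{A_i}\tag{2.4}$$

costs one evaluation.

**Lemma 2.4.** *For each $i\in\mathcal I_1$, take a nonempty finite list of points $y$, all lists lying in one bounded set. Let $M_i$ denote the arithmetic mean over the $i$th list, and let $\bar y_i=M_iy$. For $z\in Z$, put*

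$$\Gamma=\sum_{i\in\mathcal I_1}\omega_iM_i\langle G_iy,y-z\rangle,\quad g=\sum_{i\in\mathcal I_1}\omega_iM_iG_iy,\quad L^2=\sum_{i\in\mathcal I}\alpha_i\|\bar y_i-\bar y_1\|^2,\quad D=\|\bar y_1-z\|.$$

*Let $x=p_\nu$ be obtained from Lemma 2.2 with $A=A_1$ and $w_0=\bar y_1$. Then $\|x-z\|\le D$ and*

$$\rho(x)^2\le150\,(3\Gamma+D\|g\|+2L^2)+D^2\sum_{i\notin\mathcal I_1}\alpha_i.$$

**Proof.** Let $u=(I+\lambda G_1)^{-1}\bar y_1$, so that $\|u-z\|\le D$. Put

$$X=\|G_1u\|,\qquad P^2=\sum_{i\in\mathcal I}\alpha_iM_i\|G_iy\|^2,\qquad Q^2=\sum_{i\in\mathcal I}\alpha_i\|G_i\bar y_1\|^2.$$

By (2.1), $P^2\le2\Gamma$. Monotonicity gives

$$\omega_1M_1\langle G_1y,y-u\rangle\ge\lambda^{-1}\langle G_1u,\bar y_1-u\rangle=X^2.$$

For $i\in\mathcal I$, we have

$$\begin{aligned}\langle G_iy,y-u\rangle&=\langle G_iy-G_i\bar y_1,y-\bar y_1\rangle+\langle G_i\bar y_1,y-\bar y_1\rangle+\langle G_iy,\bar y_1-u\rangle\\&\ge\tfrac14\|G_i\bar y_1\|^2-\tfrac12\|G_iy\|^2+\langle G_i\bar y_1,y-\bar y_1\rangle-\lambda X\|G_iy\|.\end{aligned}$$

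We take means, sum with the weights $\omega_i$, and use $\lambda\sqrt\delta\le1$. This yields

$$X^2+\tfrac14Q^2-\tfrac12P^2-QL-PX\le\Gamma+\langle g,z-u\rangle.$$

Since $QL\le Q^2/8+2L^2$ and $PX\le(P^2+X^2)/2$, it follows that

$$\tfrac12X^2+\tfrac18Q^2\le3\Gamma+D\|g\|+2L^2.\tag{2.5}$$

Lemma 2.2 with $(p,a)=(z,0)$ gives $\|x-z\|\le D$. Now apply it with $a=G_1u$ and $p=u-\theta_1a$. Since $\|\bar y_1-p\|\le2\lambda X$, we obtain $\|x-\bar y_1\|\le5\lambda X$ and $\operatorname{dist}(0,A_1x)\le5X$.

Thus, $\|x-J_1^{A_i}x\|$ is at most $5X$ for $i=1$, at most $\|G_i\bar y_1\|+5\lambda X$ for $i\in\mathcal I$, and at most $D$ for every $i$. The indices in $\mathcal I_1$ therefore contribute at most $75X^2+2Q^2$ to $\rho(x)^2$, and (2.5) completes the proof. ∎

## 3. Main Results

Together with Lemma 2.1(ii), our first theorem gives (1.3).

**Theorem 3.1.** *Let $H$ be infinite-dimensional. For all weights $\alpha_1\ge\alpha_2\ge\dots\ge0$ with sum 1, all $r\in[1,\infty]$, and all $N\ge1$,*

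$$\tfrac1{200}(\Psi_N+\chi_N)^{1/2}\le\mathcal E_N(\alpha,r)\le630\,(\Psi_N+\chi_N)^{1/2}.$$

*The upper bound holds in every Hilbert space and uses only steps in $[1,r]$.*

**Proof.** *Step 1. The algorithm.* For the upper bound, we may assume that $r<\infty$, since the other case follows by letting $r\to\infty$. Fix $n\ge1$ and let $(l_i)$ be a minimizer for $\Psi_n$. Put

$$\mathcal I=\{i\ge2:l_i\alpha_i>0\},\qquad k_i=l_i+\lfloor n\alpha_i/\delta\rfloor\quad(i\in\mathcal I),\qquad k_1=2n.$$

These numbers are admissible in (2.4). Moreover, $k_i\le k_1$ and $T=\sum_{i\in\mathcal I_1}k_i\le4n$.

List the pairs $(i,j)$ with $i\in\mathcal I_1$ and $1\le j\le k_i$ in nondecreasing order of $j/k_i$. Let $i_t$ be the first entry of the $t$th pair, and let $\tau_t$ be its value of $j/k_i$. If $n_i(t)$ is the number of occurrences of $i$ among $i_1,\dots,i_{t-1}$, then $0\le\tau_t-n_i(t)/k_i\le1/k_i$. Hence, the vectors $v_t\in\mathbb R^{\mathcal I}$ with coordinates

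$$v_{t,i}=\frac{\sqrt{\alpha_i}}\Lambda\Big(\frac{n_1(t)}{k_1}-\frac{n_i(t)}{k_i}\Big),\qquad\text{where}\quad\Lambda^2=4\sum_{i\in\mathcal I}\frac{\alpha_i}{k_i^2}\le16\Psi_n,$$

have norm at most $1/2$. (If $\mathcal I$ is empty, take $v_t=0$.) With $q_t$ as in Lemma 2.3, define

$$y_0=x_0,\qquad y_t=S_{i_t}(y_{t-1}+q_{t+1}-q_t),\qquad t=1,\dots,T.\tag{3.1}$$

The recursion is explicit because $q_{t+1}$ involves only $y_0,\dots,y_{t-1}$.

Let the $i$th list consist of the points $y_t$ with $i_t=i$, and return the point $x$ of Lemma 2.4. The total cost is at most $5n$ evaluations.

*Step 2. The upper bound.* Let $z\in Z$ and $R=\|x_0-z\|$. By (3.1), $g_t=\eta_{i_t}G_{i_t}y_t$, so Lemma 2.3 applies. Since $\eta_ik_i=W\omega_i$, it gives

$$W\Gamma=\sum_t\langle g_t,y_t-z\rangle\le R^2/2,\qquad W\|g\|=\|y_0-y_T\|\le2R,\qquad D\le\sqrt2R.$$

We also have $\bar y_i=y_0+\sum_t(1-n_i(t)/k_i)d_t$. The $i$th component of $F_T$ is therefore $\sqrt{\alpha_i}(\bar y_i-\bar y_1)/\Lambda$, and (2.2) gives $L^2\le16\Psi_nR^2$. Finally, $\sum_{i\notin\mathcal I_1}\alpha_i\le\Psi_n$. Lemma 2.4 and (2.3) now yield

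$$\|x-z\|\le\sqrt2\,\|x_0-z\|,\qquad\rho(x)\le70\,(\Psi_n+\chi_n)^{1/2}\|x_0-z\|.\tag{3.2}$$

For $N\ge5$, take $n=\lfloor N/5\rfloor$ and apply Lemma 2.1(i) with $K=9$. For $N\le5$, the point $x=J_r^{A_1}x_0$ already satisfies

$$\rho(x)^2\le(r^{-2}+\delta)R^2\le36\,(\chi_N+\min\{\Psi_N,\Phi_N\})R^2.\tag{3.3}$$

*Step 3. The term $\Psi_N$ is necessary.* Let $x_0=0$ and fix a deterministic method. We construct closed convex sets $C_i$ with a common point of norm 1, an index $i_*$, and integers $k_i\ge0$ with $\sum k_i\le N$ such that the following holds. If $A_i$ is the normal cone operator of $C_i$, then the output satisfies

$$\operatorname{dist}(x,C_i)\ge\frac1{160(1+k_i)}\quad\text{for all }i\ne i_*.\tag{3.4}$$

Here every resolvent of $A_i$ is the projection $P_{C_i}$.

When the $t$th query is made, choose a unit vector $e_t$ orthogonal to $u_1,\dots,u_t$ and to the earlier $e_j$. At the end, choose a unit vector $e_{N+1}$ orthogonal to all these vectors and to $x$. For $c\in\mathbb R^{N+1}$, put

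$$Uc=(2N)^{-1/2}\sum_{t=1}^Nc_te_t+2^{-1/2}c_{N+1}e_{N+1},$$

and define

$$C_i=\{Uc:\ 1=c_1\ge\dots\ge c_{N+1}\ge0,\ \ c_t=c_{t+1}\text{ whenever }i_t\ne i\}.$$

All these sets contain the unit vector $U(1,\dots,1)$.

Replacing $c_{t+1},\dots,c_{N+1}$ by zeros maps $C_{i_t}$ into itself and does not increase the distance to $u_t$. Thus, these coordinates vanish in $P_{C_{i_t}}u_t$, and this projection depends only on $u_t$, $i_1,\dots,i_t$, and $e_1,\dots,e_t$. It can therefore be given as the $t$th answer, and the construction is consistent.

There are only finitely many distinct sets $C_i$. Let $i_*$ minimize $\varepsilon_i=\operatorname{dist}(x,C_i)$, and write $P_{C_{i_*}}x=U\xi$. We extend sequences to all integer indices by repeating their first and last entries. For $1\le t\le N$, let

$$m_t=\max_{j\le t<l}\frac{\xi_j-\xi_l}{l-j}.$$

For $a>0$, each $t$ with $m_t\ge a$ lies in an integer interval $[j,l)$ of length at most $(\xi_j-\xi_l)/a$. A minimal cover by such intervals covers no point more than twice, and the total decrease of $\xi$ is at most 1. Hence, there are at most $2/a$ such indices $t$. The $j$th largest $m_t$ is thus at most $2/j$, and $\sum_t\sqrt{m_t}\le\sqrt{8N}$. Put

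$$\mu_i=\sum_{t:\,i_t=i}\sqrt{m_t},\qquad k_i=\big\lfloor\mu_i\sqrt{N/8}\big\rfloor.$$

Then $\sum k_i\le N$.

Fix $i\ne i_*$. In proving (3.4), we may assume that $\varepsilon_i^2\le1/8$. Write $P_{C_i}x=Uc$. Since $x\perp e_{N+1}$, both $c_{N+1}$ and $\xi_{N+1}$ are at most $1/2$. In particular, $m_t\ge1/(2N)$. Moreover,

$$\sum_{j\le2N}(c_j-\xi_j)^2=2N\|Uc-U\xi\|^2\le8N\varepsilon_i^2.\tag{3.5}$$

For each $t$ with $i_t=i$, let $\Delta_t=c_t-c_{t+1}$, and let $\phi_t$ be the projection of $\mathbb R$ onto $[c_{t+1},c_t]$. These intervals have disjoint interiors. Hence, $\sum_t|\phi_t(a)-\phi_t(a')|\le|a-a'|$ for all real $a,a'$, and

$$\sum_{j\le2N}(c_j-\xi_j)^2\ge\sum_{t:\,i_t=i}\ \sum_{j\le2N}\big(\phi_t(c_j)-\phi_t(\xi_j)\big)^2.\tag{3.6}$$

Consider the positions $t+1-l$ and $t+l$ with $l\ge1$. Between them, $\phi_t(c_j)$ decreases by $\Delta_t$, whereas $\phi_t(\xi_j)$ decreases by at most $(2l-1)m_t$. For $l=1$, the latter decrease is zero because $i_t\ne i_*$. Each $l$ with

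$$1\le l\le\max\Big\{1,\frac{\Delta_t}{4m_t}+\frac12\Big\}$$

therefore contributes at least $\Delta_t^2/8$ to the inner sum in (3.6). All these $l$ are at most $N$, and there are at least $\Delta_t/(6m_t)$ of them. Using (3.5), Hölder's inequality, and $\sum\Delta_t=1-c_{N+1}\ge1/2$, we obtain

$$8N\varepsilon_i^2\ge\frac1{48}\sum_{t:\,i_t=i}\frac{\Delta_t^3}{m_t}\ge\frac{(\sum\Delta_t)^3}{48\mu_i^2}\ge\frac1{384\mu_i^2}.$$

Since $N\mu_i^2\le8(1+k_i)^2$, this proves (3.4).

If $i_*\ne1$, we exchange the roles of $1$ and $i_*$ and use $\alpha_1\ge\alpha_{i_*}$. In either case, (3.4) gives $\rho(x)^2\ge\Psi_N/160^2$.

*Step 4. The term $\chi_N$ is necessary.* Let $r<\infty$ and $x_0=0$. Put $\Sigma=2rN$ and $\sigma=\delta^{1/4}$. Let $\mathcal K$ be the shortest initial segment of indices with weight at least $1/3$. Its complement has weight at least $\delta/3$.

Fix a unit vector $e_0$. For $i\notin\mathcal K$, let $A_i$ be the normal cone operator of $e_0^\perp$. For $i\in\mathcal K$, let $A_i$ be the operator $A$ defined below.

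Renumber the queries with index in $\mathcal K$ as $(s_t,u_t)$, $t=1,\dots,n-1$, and regard the output as a last query $(s_n,u_n)=(1,x)$. Then $\sum s_t\le\Sigma$. Choose each unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and $u_1,\dots,u_t$. The graph of $A$ consists of the pairs

$$p=w+\zeta e_0+\sum_{t=1}^n\frac{s_t(\xi_t+\xi_{t-1})}{2\sqrt{s_t\Sigma}}e_t,\qquad a=\Big(\sigma^2\zeta-\frac{\sigma(1-\xi_n)}{\sqrt\Sigma}\Big)e_0+\sum_{t=1}^n\frac{\xi_t-\xi_{t-1}}{2\sqrt{s_t\Sigma}}e_t,$$

where $\xi_0=1$, the real numbers $\zeta,\xi_1,\dots,\xi_n$ are arbitrary, and $w\perp e_0,\dots,e_n$. For two such pairs, a telescoping sum gives

$$\langle a-a',p-p'\rangle=\Big(\sigma(\zeta-\zeta')+\frac{\xi_n-\xi_n'}{2\sqrt\Sigma}\Big)^2\ge0.$$

The equation $p+sa=u$ is solvable for all $s>0$ and $u\in H$. Indeed, one finds $\xi_1,\dots,\xi_n$ successively from

$$(s_t+s)\xi_t+(s_t-s)\xi_{t-1}=2\sqrt{s_t\Sigma}\,\langle u,e_t\rangle,\tag{3.7}$$

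and then $\zeta$ and $w$. Thus, $A$ is maximal monotone. The choice $\xi_t\equiv1$, $\zeta=0$, $w=0$ gives a common zero of the family with norm at most 1.

For the $t$th query, (3.7) gives $\xi_t=\dots=\xi_n=0$. The answer therefore does not depend on $n$ or on the later steps and vectors, so this construction is also consistent.

Let $a=x-J_1^Ax$ and $h=\sigma^2\langle x,e_0\rangle$. For this last query, $\xi_n=0$, and hence

$$\langle a,e_0\rangle=\frac{h-\sigma/\sqrt\Sigma}{1+\sigma^2},\qquad\sum_{t=1}^n\langle a,e_t\rangle^2=\frac1{4\Sigma}\sum_{t=1}^n\frac{(\xi_t-\xi_{t-1})^2}{s_t}\ge\frac1{4\Sigma^2}.$$

The last estimate is the Cauchy–Schwarz inequality. Consequently,

$$3\rho(x)^2\ge\frac1{4\Sigma^2}+\frac14\Big(h-\frac\sigma{\sqrt\Sigma}\Big)^2+h^2\ge\frac1{4\Sigma^2}+\frac{\sigma^2}{5\Sigma}\ge\frac{\chi_N}{16}.$$

Steps 3 and 4 give $\Psi_N+\chi_N\le(160^2+48)\,\mathcal E_N(\alpha,r)^2$, which completes the proof. ∎

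We now turn to randomized methods. For unrestricted steps, randomization replaces one factor $1+k_i$ in the definition of $\Psi_N$ by $N$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, there is an absolute constant $C$ such that*

$$C^{-1}\Phi_N^{1/2}\le\mathcal E_N^{\rm ran}(\alpha,r)\le C(\Phi_N+\chi_N)^{1/2}.$$

*In particular, $\mathcal E_N^{\rm ran}(\alpha,\infty)\asymp\Phi_N^{1/2}$.*

**Proof.** By Theorem 3.1, we may assume that $\delta>0$.

*Step 1. The upper bound.* Let $r<\infty$ and take $\kappa_i$ from Lemma 2.1(iii) with $N=n$. Put $\mathcal I=\{i\ge2:\alpha_i>0\}$ and

$$T=5n,\qquad k_i=\kappa_i+n\alpha_i/\delta\quad(i\in\mathcal I),\qquad k_1=T-\sum_{i\in\mathcal I}k_i\ge2n,\qquad\pi_i=k_i/T.$$

Start from $p_0=x_0$ and $h_0^i=0$. For $t=1,\dots,T$ and $i\in\mathcal I_1$, define

$$w_t=p_{t-1}-\tfrac12\sum_i\pi_ih_{t-1}^i,\qquad y_t^i=S_i(w_t+h_{t-1}^i),\qquad d_t^i=w_t-y_t^i.$$

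Draw $i_t$ from the distribution $\pi$, independently of the past. Set $d_t=d_t^{i_t}$, $p_t=w_t-d_t/2$, and $h_t^{i_t}=h_{t-1}^{i_t}+d_t$, leaving the other $h^i$ unchanged. All these vectors are bounded uniformly in $i$ and in the random choices.

We apply Lemma 2.4 to the lists $(y_t^i)_{t\le T}$. Only $y_t^{i_t}$ and $y_t^1$ have to be computed, so the total cost is at most $11n$.

Let $z\in Z$ and $R=\|x_0-z\|$. Write $\mathbb E_t$ for expectation conditional on $i_1,\dots,i_{t-1}$, and $\|h_t\|^2=\sum_i\|h_t^i\|^2$. Since $\eta_iG_iy_t^i=h_{t-1}^i+d_t^i$, we have

$$\sum_i\pi_i\eta_iG_iy_t^i=2\,\mathbb E_t(p_{t-1}-p_t).\tag{3.8}$$

Furthermore,

$$2\langle p_{t-1}-p_t,w_t-z\rangle\le\|p_{t-1}-z\|^2-\|p_t-z\|^2+\tfrac14\|d_t\|^2,$$

$$2\langle h_t^{i_t},d_t\rangle=\|h_t\|^2-\|h_{t-1}\|^2+\|d_t\|^2.$$

With $V_t=\|p_t-z\|^2+\frac12\|h_t\|^2$, these relations give

$$0\le\sum_i\pi_i\eta_i\langle G_iy_t^i,y_t^i-z\rangle\le\mathbb E_t\big(V_{t-1}-V_t-\tfrac14\|d_t\|^2\big).$$

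Summation yields $\mathbb E\|w_t-z\|^2\le2\,\mathbb E(V_t+\frac14\|d_t\|^2)\le2R^2$ and

$$\mathbb E\Big(W\Gamma+V_T+\tfrac14\sum_t\|d_t\|^2\Big)\le R^2.\tag{3.9}$$

By (3.8), $Wg=2(p_0-p_T)-\sum_t(d_t-\mathbb E_td_t)$. Hence, $(\mathbb E\|Wg\|^2)^{1/2}\le6R$.

Put $\ell_i=T^{-1}\sum_td_t^i=T^{-1}\sum_tw_t-\bar y_i$. The family $(k_i\ell_i)_i=\sum_t\mathbb E_t(h_t-h_{t-1})$ differs from $h_T$ by a martingale whose second moment is at most $\mathbb E\sum_t\|d_t\|^2$. Also, $k_i\|\ell_i\|^2\le\pi_i\sum_t\|d_t^i\|^2$ by convexity. Thus, (3.9) gives

$$\mathbb E\sum_ik_i^2\|\ell_i\|^2\le8R^2,\qquad\mathbb E\sum_ik_i\|\ell_i\|^2\le4R^2.$$

In particular, $(\mathbb ED^2)^{1/2}\le3R$. We have $\alpha_i\le\Phi_n(k_i+k_i^2)$ for $i\in\mathcal I$, and $\delta\le n(n+1)\Phi_n\le\Phi_nk_1^2$. Since $\bar y_i-\bar y_1=\ell_1-\ell_i$, it follows that $\mathbb EL^2\le24\Phi_nR^2$. Lemma 2.4 now yields

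$$\mathbb E\rho(x)^2\le12600\,(\Phi_n+\chi_n)R^2.$$

For $N\ge11$, take $n=\lfloor N/11\rfloor$ and use Lemma 2.1(i). For $N\le10$, use the point in (3.3), with the constant 36 replaced by 121.

*Step 2. The lower bound.* Let $x_0=0$ and $\psi=\Phi_{3N}<1$. Take the corresponding numbers $\kappa_i$, whose sum lies in $[3N,6N]$.

Divide the indices into consecutive blocks $\mathcal K_0,\mathcal K_1,\dots$, closing a block as soon as its weight $w_q$ reaches $\psi$. There are finitely many blocks, and the last one is never closed. Every index with $\alpha_i\ge\psi$ forms a block by itself, and all other blocks have weight less than $2\psi$. Hence, $w_0\ge w_q/2$ for every $q$.

For $q\ge1$, put $\kappa(q)=\sum_{i\in\mathcal K_q}\kappa_i$ and $K_q=\lfloor2\kappa(q)\rfloor+1$. Every closed block has $\kappa(q)\ge1$. Therefore,

$$\sum_{q\ge1}\kappa(q)\ge3N-2\ge N,\qquad\sum_{q\ge1}K_q\le19N,\qquad\frac{w_q}{K_q}\ge\frac{\psi\kappa(q)}4.\tag{3.10}$$

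Choose a uniformly random orthonormal system $e_{q,j}$, $q\ge1$, $1\le j\le2K_q$, in a subspace of large dimension $d$. Put $h=(38N)^{-1/2}$ and $\varepsilon=h/(80N)$. Let $\xi_{q,0}(x)=h$ and $\xi_{q,j}(x)=\langle x,e_{q,j}\rangle$, and consider the constraints

$$\xi_{q,j}(x)\ge\xi_{q,j-1}(x)-\varepsilon.$$

For $i\in\mathcal K_q$ with $q\ge1$, let $C_i$ be the part of the closed unit ball satisfying the constraints with this $q$ and odd $j$. For $i\in\mathcal K_0$, use instead all constraints with even $j$. The point $h\sum e_{q,j}$ belongs to every $C_i$. Let $A_i$ be the normal cone operators. We may assume that the output lies in the unit ball, since projection onto the ball does not increase its distance from any $C_i$.

First run the method with a modified oracle. At the $l$th query to a block $q\ge1$, with $l\le K_q$, disclose $e_{q,2l-1}$ just before the answer and $e_{q,2l}$ just after it. Answer every query by projecting onto the set obtained from $C_i$ by omitting the constraints that contain an undisclosed vector. Each omitted constraint contains two undisclosed vectors.

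Every answer, and the output, is a point of the unit ball determined by the seed and the vectors disclosed so far. Conditionally on these data, each undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $d-38N$. By Chebyshev's inequality, for large $d$ the following event has probability at least $1/2$: each of these points has inner product at most $\varepsilon/2$ in absolute value with every vector still undisclosed at that time.

On this event, the answers satisfy the omitted constraints. They are thus the true projections, and the modified run coincides with the true run.

Call a block $q\ge1$ unfinished if it receives fewer than $K_q$ queries. By (3.10), the sum of $\kappa(q)$ over the unfinished blocks is at least $N/2$. Put $v_{q,j}=(\xi_{q,j-1}(x)-\xi_{q,j}(x)-\varepsilon)_+$. For an unfinished block, $e_{q,2K_q}$ remains undisclosed. On our event, it follows that $\sum_jv_{q,j}\ge h/2$ and $\sum_jv_{q,j}^2\ge h^2/(8K_q)$.

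The constraints of each set $C_i$ involve disjoint sets of at most two coordinates. Hence, $\operatorname{dist}(x,C_i)^2$ is at least half the sum of the corresponding $v_{q,j}^2$. Using $w_0\ge w_q/2$ and (3.10), we obtain

$$\rho(x)^2\ge\sum_{q\text{ unfinished}}\frac{w_qh^2}{32K_q}\ge10^{-4}\psi.$$

By Fubini's theorem, some fixed orthonormal system gives $\mathbb E\rho(x)^2\ge10^{-4}\psi/2$. Since $\psi\ge\Phi_N/9$, the proof is complete. ∎

For finite $r$, we do not prove that the term $\chi_N$ is necessary for randomized methods.

Next, we return to problem (1.2).

**Theorem 3.3.** *Let $H$ be a real Hilbert space and let $1\le r<\infty$. Suppose that $f$ is a $b$-contraction of $H$, that $B$ is bounded and self-adjoint with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and that $0<\gamma<\bar\gamma/b$. Let $z\in Z$ solve (1.2), and put*

$$R_0=\max\Big\{\|x_0-z\|,\ \frac{\|\gamma f(z)-Bz\|}{\bar\gamma-\gamma b}\Big\}.$$

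*There is a deterministic algorithm with steps in $[1,r]$ which, for every $N\ge12$, produces a point $x_N$ from its first $N$ resolvent evaluations such that $x_N\to z$ strongly and*

$$\rho(x_N)\le1680\,R_0\,(\Psi_N+\chi_N)^{1/2}.$$

**Proof.** For $0\le j\le\infty$, the map $T_j=I-\sum_{i=1}^j2^{-i-1}(I-J_1^{A_i})$ is nonexpansive and fixes $Z$. Put $\beta_j=[(j+2)(1+\|B\|)]^{-1}$ and

$$u_0=x_0,\qquad u_{j+1}=\beta_j\gamma f(u_j)+(I-\beta_jB)T_ju_j.$$

Since $\|I-\beta_jB\|\le1-\beta_j\bar\gamma$, induction gives $\|u_j-z\|\le R_0$.

Define $u_j'$ in the same way with $T_\infty$ in place of $T_j$. This is (1.1) with $\alpha_{n,i}=2^{-i-1}$ and $r_n=1$. By [5, Theorem 3.2], under our assumptions the scheme (1.1) with positive weights of sum 1 converges strongly to $z$ whenever $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\liminf r_n>0$, and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for each $i$. Thus, $u_j'\to z$. Moreover,

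$$\|u_{j+1}-u_{j+1}'\|\le\big(1-\beta_j(\bar\gamma-\gamma b)\big)\|u_j-u_j'\|+2^{-j-1}R_0.$$

The last terms are summable and $\sum\beta_j=\infty$, so $u_j\to z$.

At stage $j=0,1,\dots$, compute $u_j$ and run the algorithm of Theorem 3.1 from $u_j$ with $n=2^j$. The stages up to $j$ cost at most $12\cdot2^j$ evaluations in total. For $12\cdot2^j\le N<24\cdot2^j$, let $x_N$ be the output of stage $j$. By (3.2) and Lemma 2.1(i),

$$\|x_N-z\|\le\sqrt2\|u_j-z\|,\qquad\rho(x_N)\le70\cdot24\,(\Psi_N+\chi_N)^{1/2}\|u_j-z\|.$$

Both assertions follow. ∎

For normal cone operators, every resolvent is a projection, so the step bound plays no role. The lower bounds involving $\Psi_N$ and $\Phi_N$ were proved with such operators. Lemma 2.1(ii) therefore gives the following result.

**Corollary 3.1.** *Let $H$ be infinite-dimensional, and consider families of closed convex sets $C_i\subset H$ with a common point within distance 1 of $x_0$. The least worst-case value of $(\sum\alpha_i\operatorname{dist}(x,C_i)^2)^{1/2}$ after $N$ projections has order $\Psi_N^{1/2}$ for deterministic methods. For randomized methods, its least worst-case root mean square has order $\Phi_N^{1/2}$. The first quantity is $O(1/N)$ if and only if $\sum\alpha_i^{1/3}<\infty$, and the second if and only if $\sum\alpha_i^{1/2}<\infty$.*

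For bounded steps, we obtain the following cases of (1.3).

**Corollary 3.2.** *Let $H$ be infinite-dimensional and fix $r\in[1,\infty)$.*

*(i) The estimate $\mathcal E_N(\alpha,r)=O(N^{-1/2})$ holds if and only if $\alpha_i=O(i^{-2})$. No faster order is possible unless $\alpha_1=1$.*

*(ii) If $\alpha_i\asymp i^{-a}$ with $a>1$, then $\mathcal E_N(\alpha,r)\asymp N^{-\min\{a-1,\,1\}/2}$, with constants depending on $\alpha$ and $r$.*

*(iii) For $m\ge2$ equal weights, $\mathcal E_N(\alpha,r)\asymp\min\{1,m/N\}+(rN)^{-1/2}$, with absolute constants.*

**Proof.** The necessity of the condition in (i) follows from $N\alpha_{2N+1}\le\sum_{i>N+1}\alpha_i$. All other assertions follow by substituting the weights in (1.3). ∎
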